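# The Price of Unknown Future Environments in Sequential Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much regret an individual sequence of linear bandit tasks forces, and how closely an agent can approach that value without knowing which environments lie ahead. The benchmark is an agent that is told the whole sequence up to a rotation. For $S$ long tasks that span at most half of $\mathbb R^d$, we show that the benchmark equals, within absolute constants, the value of a triangular group-lasso program. We then prove that the best competitive ratio against it is
$$\Theta\big(\min\{\sqrt S,\ S^{1/7}+S/d\}\big),$$
with no logarithmic factors. This ratio is attained in polynomial time, without assumptions on task diversity or on how the representation changes. For concurrent play the ratio is bounded once the dimension and horizon are large, so the factor $S^{1/7}$ is due to sequential arrival.

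## 1 Introduction

People often study a subject more thoroughly than their present task requires, because it may matter later. How much extra effort is sensible depends on what comes next, which they rarely know.

Qin, Menara, Oymak, Ching and Pasqualetti [1] introduced a model in which this tension can be measured. An agent plays $S$ linear bandits of dimension $d$ in sequence, each for $N$ rounds. The tasks come from $m$ successive environments, each with its own $r$-dimensional representation. Their algorithm probes for changes and restarts when it finds one. They state a regret bound $\tilde O(dr\sqrt{mSN}+Sr\sqrt N)$ under diversity and separation assumptions.

Two observations in [1] lead to our question. First, in their experiments restarting helps when the changes are large and hurts when they are small. The right amount of transfer thus depends on how the environments sit relative to one another, which $m$ and $r$ do not record. Second, they argue that sequential play is harder than concurrent play because the agent does not know what lies ahead. We therefore ask: *what is the best regret for a given sequence of environments, and what does it cost not to know that sequence in advance?*

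**Related Work.** For a single representation, the lower bound $\Omega(d\sqrt{rSN}+Sr\sqrt N)$ is due to [2]. A matching upper bound for sequential unit-norm tasks is stated in [3], although [4] reports a gap in its proof. Duong, Wang and Zhang [4, 5] remove task diversity, most recently with regret $\tilde O(Sr\sqrt N+dS^{2/3}N^{2/3}+Sd^2+rN)$. For the long tasks considered here, that bound is no better than independent play. Piecewise constant subspaces with latent linear dynamics are studied in [6]. All these guarantees are worst-case over a class defined by ranks. Competitive algorithms for online experimental design under a budget appear in [7]. We know of no earlier instance-wise characterization or optimal competitive ratio for sequential linear bandit tasks.

Several of our ingredients have precedents.

- Benchmarks that know an instance up to symmetry are used in distribution estimation [8].
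- The link between A-optimal design and the group lasso is in [9], and row-sparse self-representation is in [10].
- Our lower bound uses a van Trees argument on the orthogonal group, in the spirit of [11].
- Growing a subspace when a task fails a test goes back to [12] and is analyzed with an elliptical potential in [3]. Sampling according to the residual appears in [13, 14].
- Probing by repeating a random direction comes from [15].

**Contribution.** We first determine the regret of an agent that knows all inner products between the tasks (Theorem 1). We then give an algorithm that knows nothing about the sequence and loses a factor $O(S^{1/7}+S/d)$ (Theorem 2). No algorithm improves on the better of this one and independent play (Theorem 3 and Corollary 1). The algorithm deliberately learns every task more accurately than the task itself requires. Its analysis compares the learned subspace with the optimal offline design through a determinant. Finally, we show that the factor $S^{1/7}$ disappears under concurrent play (Proposition 2).

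**Organization.** Section 2 defines the model and the benchmark, and Section 3 computes the benchmark. Section 4 develops an update routine, from which Section 5 builds the main algorithm. Section 6 gives the hard sequences, and Section 7 concludes. Supporting proofs are in the Appendix.

**Notation.** For a subspace $U$, $P_U$ is its orthogonal projector and $\mathrm{dist}(x,U)=\|P_{U^\perp}x\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\tilde O$ also hides powers of $\log N$. The letters $s,t$ index tasks.

## 2 Problem Setup

A sequence $\Theta=[\theta_1,\dots,\theta_S]\in\mathbb R^{d\times S}$ is fixed in advance. The agent knows $d,S,N$ and plays each task for $N$ rounds. In a round $j$ of task $t$, it chooses $x_j$ and observes $x_j^\top\theta_t+\eta_j$.

**Assumption 1 (Linear bandits).** The action set is the unit ball, the $\eta_j$ are independent $\mathcal N(0,1)$, and $1\le\|\theta_t\|\le2$.

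**Assumption 2 (Long tasks).** We have $d\ge4$, $S\ge2$ and $N\ge C_0d^2S^2$, where $C_0$ is a large absolute constant.

Both assumptions hold throughout. The regret of a round is at most $4$ and satisfies
$$\|\theta_t\|-x^\top\theta_t\ \ge\ \frac{\|\theta_t\|}{2}\Big\|x-\frac{\theta_t}{\|\theta_t\|}\Big\|^2,\tag{1}$$
with equality if $\|x\|=1$. Let $R(\pi,\Theta)$ be the expected total regret of a possibly randomized policy $\pi$.

**An Agent with Foresight.** Define
$$R^*(\Theta)=\inf_\pi\ \sup_{Q\in O(d)}R(\pi,Q\Theta).$$
This is the optimal regret of an agent that is told $\Theta^\top\Theta$. Such an agent knows the change times, the angles between representations and the coefficients of every task. It lacks only the orientation of the whole configuration. Every policy with rotation-invariant regret has regret at least $R^*(\Theta)$ on $\Theta$.

The quantity we study is
$$\Gamma=\inf_\pi\ \sup_{\Theta:\ \mathrm{rank}\,\Theta\le d/2}\ \frac{R(\pi,\Theta)}{R^*(\Theta)}.$$
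The rank condition is automatic if $d\ge2S$. In the model of [1] it holds if $mr\le d/2$.

**Units and Basic Operations.** We call regret divided by $d\sqrt N$ the *cost*. Put $\varepsilon^2=d/\sqrt N$ and $\phi_t=\theta_t/\varepsilon$. We use the two operations of explore-then-commit [16].

- *Estimate.* $\mathrm{Est}(V,e)$ plays each vector of an orthonormal basis of the subspace $V$ for $\lceil e\sqrt N\rceil$ rounds. It returns the least-squares estimate $z$ of $P_V\phi_t$. This estimate is unbiased, and
$$\mathbb E\|z-P_V\phi_t\|^2\le\frac{\dim V}{de},\qquad \text{cost}\le\frac{4(e+N^{-1/2})\dim V}{d}.\tag{2}$$
We call $e$ the *precision*.
- *Commit.* Playing $z/\|z\|$ for the rest of task $t$ costs at most $2\|z-\phi_t\|^2$. This follows from equality in (1) and $\big\|z/\|z\|-\phi_t/\|\phi_t\|\big\|\le2\|z-\phi_t\|/\|\phi_t\|$. If $z=0$, any unit vector is played.

## 3 Representation Learning with Foresight

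### 3.1 The Cost of a Task Sequence

An agent with foresight can explore some tasks and predict later ones as linear combinations of them. For $W\in\mathbb R^{S\times S}$, let $w_s$ be the Euclidean norm of row $s$, and define
$$\mathcal L(W)=\sum_sw_s+\sum_t\Big\|\phi_t-\sum_sW_{st}\phi_s\Big\|^2,\qquad X(\Theta)=\min_{W:\ W_{st}=0\text{ for }s>t}\mathcal L(W).$$
This convex program depends on $\Theta$ only through $\Theta^\top\Theta$. Its value satisfies
$$\sqrt S/4\le X(\Theta)\le S.\tag{3}$$
The upper bound is $\mathcal L(I)$. For the lower bound, if $\|\Theta-\Theta W\|_F\ge\sqrt S/2$, then the second sum is at least $S/4$. Otherwise $\sqrt S/2\le\|\Theta W\|_F\le2\sum_sw_s$.

**Theorem 1 (Regret with foresight).** *If $\mathrm{rank}\,\Theta\le d/2$, then*
$$\tfrac1{10}\,d\sqrt N\,X(\Theta)\ \le\ R^*(\Theta)\ \le\ 7\,d\sqrt N\,X(\Theta).$$

### 3.2 Analysis of Theorem 1

The lower bound rests on the following lemma, proved in Appendix A.

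**Lemma 1 (Information is paid for in regret).** *Let the tasks lie in a subspace $E$ with $\dim E\le d/2$. Run any policy on $Q\Theta$, with $Q$ uniform on $O(d)$, and let $c_t$ be the expected cost of task $t$. Then there is $\mu_t\in E$ such that $\|\phi_t-\mu_t\|^2\le4c_t$ and*
$$\langle\mu_t,u\rangle^2\le32\,c_t\sum_{s\le t}c_s\langle\phi_s,u\rangle^2\qquad\text{for all }u\in E.\tag{4}$$
*In particular, every unit vector $u\in E$ satisfies*
$$\langle\phi_t,u\rangle^2\le64\,c_t\Big(1+\sum_{s\le t}c_s\langle\phi_s,u\rangle^2\Big).\tag{5}$$

**Proof of Theorem 1.** *Lower bound.* Let $M_t$ have columns $\sqrt{c_s}\phi_s$ for $s\le t$. By (4), the map $M_t^\top u\mapsto\langle\mu_t,u\rangle$ is a well-defined linear functional of norm at most $\sqrt{32c_t}$. Hence
$$\mu_t=\sum_{s\le t}\alpha_{st}\sqrt{c_s}\,\phi_s\quad\text{with}\quad\sum_s\alpha_{st}^2\le32c_t.$$
Set $W_{st}=\alpha_{st}\sqrt{c_s}$ for $s\le t$, and let $c=\sum_tc_t$. Cauchy–Schwarz gives $\sum_sw_s\le\sqrt c\sqrt{32c}$. Therefore $X(\Theta)\le(\sqrt{32}+4)c\le10c$. The supremum of the cost over $Q$ is at least its average $c$.

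*Upper bound.* Fix a triangular $W$ with $\mathcal L(W)\le S$. In task $t$, compute $z_t=\mathrm{Est}(\mathbb R^d,w_t)$ if $w_t>0$, and then commit to $\sum_{s\le t}W_{st}z_s$. Exploration takes at most $2dS\sqrt N\le N$ rounds per task. The estimation errors are independent. By (2), on every $Q\Theta$ the expected cost is at most
$$4\sum_sw_s+\frac{4S}{\sqrt N}+2\sum_t\Big(\Big\|\phi_t-\sum_sW_{st}\phi_s\Big\|^2+\sum_{s:w_s>0}\frac{W_{st}^2}{w_s}\Big)\le7\mathcal L(W).\tag{6}$$
Take $W$ to be a minimizer. ∎

The choice $W=I$ is independent play and needs no foresight. By (3), it shows that $\Gamma\lesssim\sqrt S$.

## 4 Representation Update by Probing

An agent without foresight must find out when its representation is inadequate. As in [1], it probes the orthogonal complement. Here an alarm adds one direction to the representation, and nothing is discarded.

> **Algorithm 1: Representation Update, $\mathrm{RepU}(U,V,e)$**
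>
> **Input:** subspaces $U\subseteq V$ and a precision $e\in[1,\sqrt S]$. Let $h^2=8\log(4S^2)$ and $n=\lceil h^2e\sqrt N\rceil$.
> 1. For $i=1,2$, draw $g_i$ uniformly from the unit sphere and play $P_{U^\perp}g_i$ for $n$ rounds. Let $\zeta_i$ be the sum of these rewards divided by $\sqrt n$.
> 2. If $\max_i|\zeta_i|>h$, raise an *alarm*, compute $z=\mathrm{Est}(V,e)$, and return $U'=U+\mathbb Rz$. Otherwise return $U'=U$.

Consider a call during task $t$, and write
$$\rho=\mathrm{dist}^2(\phi_t,U),\qquad\sigma=\mathrm{dist}^2(\phi_t,V),\qquad a=\min\{1,\rho/64\}.$$
The probes cost $O(e\log S/d)$, and an alarm adds at most $8e\dim V/d$. The next two lemmas are proved in Appendices B and C.

**Lemma 2 (Alarms and accuracy).** *We have*
$$\Pr[\text{no alarm}]\le\frac1{e\rho},\qquad\Pr[\text{alarm}]\lesssim\min\{1,(ea)^3\}+S^{-2},$$
$$\mathbb E\,\mathrm{dist}^2(\phi_t,U')\le\min\{\rho,\ \sigma+2/e\}\le\sigma+64a.$$

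For a positive semidefinite matrix $A$, define the potential
$$\Psi(U,A)=\log\det(I+P_{U^\perp}AP_{U^\perp})\ge0.$$
When $A$ is the design matrix of the agent with foresight, $\Psi$ measures how much of that agent's knowledge is missing from $U$.

**Lemma 3 (Progress).**

*(a) For $w\ge0$, we have $\Psi(U,A+w\phi\phi^\top)\le\Psi(U,A)+w\,\mathrm{dist}^2(\phi,U)$.*

*(b) We always have $\Psi(U',A)\le\Psi(U,A)$. If*
$$\rho\ge64\max\{1/e,\ \sigma,\ \phi_t^\top(I+A)^{-1}\phi_t\},$$
*then $\mathbb E\,\Psi(U',A)\le\Psi(U,A)-1/2$.*

## 5 The Main Algorithm: Ar-RepL

### 5.1 Ar-RepL

The archive-based representation learning algorithm (Ar-RepL) keeps two nested subspaces. The *archive* $V$ records every task at precision at least $Y=S^{1/14}$, although precision $1$ would be right for that task alone. Exploring the whole archive in every task would be too expensive. Transfer therefore uses a smaller *working space* $U\subseteq V$, which is updated from within the archive.

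> **Algorithm 2: Ar-RepL**
>
> **Initialize:** $Y=S^{1/14}$, $K=Y^2+S/d$ and $U_0=V_0=\{0\}$.
>
> For each task $t$, draw $\omega_t,\omega_t'$ independently and uniformly from $(0,1)$.
> 1. *Archive.* Set $e_t=\min\{\sqrt S,\max\{Y,\omega_t^{-1/2}\}\}$ and $V_t=\mathrm{RepU}(V_{t-1},\mathbb R^d,e_t)$.
> 2. *Working space.* Set $F_t=\min\{\sqrt S,Kd/\dim V_t\}$ and $f_t=\min\{F_t,\max\{(\omega_t')^{-1/2},(K\omega_t')^{-1}\}\}$. Let $U_t=\mathrm{RepU}(U_{t-1},V_t,f_t)$.
> 3. *Transfer.* Commit to $\mathrm{Est}(U_t,1)$.

We read $F_t=\sqrt S$ if $V_t=\{0\}$. The exploration in a task takes $O((d+\log S)\sqrt{SN})$ rounds, which is at most $N$ by Assumption 2.

**Theorem 2 (Upper bound of Ar-RepL).** *For every sequence $\Theta$, of any rank,*
$$R(\text{Ar-RepL},\Theta)\lesssim\big(S^{1/7}+S/d\big)\,d\sqrt N\,X(\Theta).$$

The factor $S^{1/7}$ is not paid on every sequence. The same algorithm also has a guarantee of the usual kind.

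**Proposition 1 (Low-rank environments).** *Partition the tasks into groups, not necessarily consecutive, where group $k$ has $\tau_k$ tasks and rank $r_k$. Then*
$$R(\text{Ar-RepL},\Theta)=\tilde O\Big(\sum_kd\sqrt{r_k\tau_kN}+(S+dS^{3/14})\sqrt N\sum_kr_k+S^{15/14}\sqrt N\Big).$$

**Remark 1 (Performance comparison).** If $d\ge S$ and $\tau_k\ge S^{3/7}r_k$, the first term dominates. It improves on the term $\sum_kdr\sqrt{\tau_kN}$ of [1] by a factor $\sqrt r$, without diversity, separation or knowledge of the ranks. Section 6 gives sequences on which Theorem 2 is polynomially smaller than this first term for every partition.

### 5.2 Analysis of Theorem 2

Write $X=X(\Theta)$, fix a minimizer $W$, and put
$$A_t=\sum_{s<t}w_s\phi_s\phi_s^\top,\qquad v_t=\min\{1,\ \phi_t^\top(I+A_t)^{-1}\phi_t\}.$$
These quantities are deterministic. The following bound is proved in Appendix D.

**Lemma 4 (Offline prediction error).** $\sum_tv_t\le6X$.

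**Proof of Theorem 2.** Define the residuals before and after each update by
$$a_t=\min\{1,\mathrm{dist}^2(\phi_t,V_{t-1})/64\},\qquad\sigma_t=\mathrm{dist}^2(\phi_t,V_t).$$
Define $a_t'$ and $\sigma_t'$ in the same way with $U$ in place of $V$. Lemma 2 gives
$$\mathbb E\sigma_t\le\min\{2/Y,\ 64\,\mathbb Ea_t\},\qquad\mathbb E\sigma_t'\le\min\{4,\ \mathbb E\sigma_t+64\,\mathbb Ea_t'\}.\tag{7}$$

**Step 1: Residuals of the archive.** Fix $\gamma\ge1$ and follow the potential through the transitions
$$\Psi(V_{t-1},A_t/\gamma)\ \to\ \Psi(V_t,A_t/\gamma)\ \to\ \Psi(V_t,A_{t+1}/\gamma).$$
By Lemma 3(a) and (7), the second transitions add at most $\sum_tw_t\mathbb E\sigma_t/\gamma\le2X/(\gamma Y)$ in expectation. This is where the extra precision $Y$ is used.

The first transition never increases the potential. Condition on the history before task $t$, and suppose $a_t>\max\{\gamma v_t,S^{-1/2}\}$. Then $v_t<1$, so
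$$\phi_t^\top(I+A_t/\gamma)^{-1}\phi_t\le\gamma v_t<a_t.$$
Moreover, $e_t\ge1/a_t$ with probability at least $a_t^2$. By Lemma 3(b), the expected decrease is at least $a_t^2/2$. The potential starts at zero and stays nonnegative, so
$$\mathbb E\sum_ta_t^2\,\mathbf 1\big\{a_t>\max\{\gamma v_t,S^{-1/2}\}\big\}\le\frac{4X}{\gamma Y}.\tag{8}$$

Take $\gamma=Y^2$. Cauchy–Schwarz and Lemma 4 give
$$\mathbb E\sum_ta_t\le6Y^2X+\sqrt S+\sqrt{4SX/Y^3}\lesssim Y^2X,\tag{9}$$
where we used $S/X\le4\sqrt S=4Y^7$.

Next take $\gamma=1$, and put $q_t=\min\{1,Ya_t\}^2$. We have both $q_t\le Y^2a_t^2$ and $q_t\le Ya_t$. Hence
$$\mathbb E\sum_ta_t^2\lesssim X,\qquad\mathbb E\sum_tq_t\le4YX+6YX+Y^2\lesssim YX.\tag{10}$$

**Step 2: Alarms of the archive.** For $a\in[0,1]$ and uniform $\omega$, splitting the integrals at $\omega=a^2$ gives
$$\mathbb E\min\{1,a^3\omega^{-3/2}\}\le3a^2,\qquad\mathbb E\big[\omega^{-1/2}\min\{1,a^3\omega^{-3/2}\}\big]\le3a.$$
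Combine these bounds with Lemma 2 and the definition of $e_t$. Conditionally on the past,
$$\Pr[\text{alarm}]\lesssim q_t+S^{-2},\qquad\mathbb E[e_t\mathbf 1_{\text{alarm}}]\lesssim Yq_t+a_t+S^{-3/2}.$$
Consequently,
$$\mathbb E\dim V_S\lesssim1+\mathbb E\sum_tq_t,\tag{11}$$
and the expected cost of all archive alarms is $O\big(1+\mathbb E\sum_t(Yq_t+a_t)\big)$.

**Step 3: The working space.** Let $p(a)=\max\{a^2,a/K\}$, and let $f_t^\circ$ be $f_t$ before truncation at $F_t$. Then $\Pr[f_t^\circ\ge1/a]=\min\{1,p(a)\}$ for all $a>0$.

Condition on the history through the archive update of task $t$. If $a_t'>\max\{v_t,\sigma_t,1/F_t\}$, then Lemma 3(b) applies to $\Psi(U_{t-1},A_t)$ with probability at least $p(a_t')$. By Lemma 3(a) and (7), the expected increases of this potential total at most $4X$. Arguing as in Step 1,
$$\mathbb E\sum_tp(a_t')\le8X+\sum_tp(v_t)+\mathbb E\sum_t\big[p(\min\{1,\sigma_t\})+p(1/F_t)\big].\tag{12}$$

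We bound the last sum. Since $V_{t-1}\subseteq V_t$, we have $\min\{1,\sigma_t\}\le64a_t$. Since $S\le Kd$ and $\dim V_S\le d$,
$$\sum_tF_t^{-1}\le\sqrt S+\dim V_S,\qquad\sum_tF_t^{-2}\le1+\dim V_S/K.$$
With (11), the last expectation in (12) is at most a constant times
$$1+\mathbb E\sum_ta_t^2+\frac1K\Big(\sqrt S+\mathbb E\sum_t(a_t+q_t)\Big).\tag{13}$$
Now (9), (10), $K\ge Y^2$ and $p(v_t)\le v_t$ give $\mathbb E\sum_tp(a_t')\lesssim X$.

Let $M$ be the number of working-space alarms. Because $p(2^ja)\le4^jp(a)$,
$$\mathbb E\min\{1,(af_t^\circ)^3\}\le\sum_{j\ge0}8^{1-j}\Pr[af_t^\circ\ge2^{-j}]\le16\,p(a).$$
Lemma 2 therefore gives $\mathbb EM\lesssim1+\mathbb E\sum_tp(a_t')$.

**Step 4: Total cost.** Besides the archive alarms, there are three contributions.

- A working-space alarm costs at most $8F_t\dim V_t/d\le8K$.
- By (2), transfer in task $t$ has conditional expected cost $O(\sigma_t'+\dim U_t/d)$. Here $\sum_t\dim U_t/d\le SM/d\le KM$. Also $\mathbb E\sigma_t'\lesssim\mathbb Ea_t+K\,\mathbb Ep(a_t')$, by (7) and $a\le Kp(a)$.
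- We have $\mathbb Ee_t\le Y+2$ and $\mathbb Ef_t\le\mathbb E\min\{\sqrt S,1/\omega_t'\}\le1+\log S\lesssim Y$. All probes together thus have expected cost $O(SY\log S/d)$.

The expected total cost is therefore at most a constant times
$$K\Big(1+\mathbb E\sum_tp(a_t')\Big)+\mathbb E\sum_t(a_t+Yq_t)+\frac{SY\log S}{d}.\tag{14}$$
By Steps 1 and 3 and $Y\log S\lesssim\sqrt S\le4X$, this is $O(KX)$. ∎

**Proof of Proposition 1.** Let $\Pi_k$ project onto the span of group $k$, and let $\lambda=4\sqrt S/\varepsilon^2$. Every task in group $k$ satisfies $\phi_t^\top(I+\lambda\Pi_k)^{-1}\phi_t\le S^{-1/2}$. The potentials $\Psi(V_t,\lambda\Pi_k)$ and $\Psi(U_t,\lambda\Pi_k)$ start at $O(r_k\log N)$ and never increase.

The argument of Step 1 now gives $\mathbb E\sum_{t\in\text{group }k}a_t^2\lesssim r_k\log N$. Hence
$$\mathbb E\sum_ta_t=\tilde O\Big(\sum_k\sqrt{r_k\tau_k}\Big),\qquad\mathbb E\sum_tq_t=\tilde O\Big(Y^2\sum_kr_k\Big).$$
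Since $1/F_t\ge S^{-1/2}$, inequality (12) holds with its first two terms replaced by $O(\sum_kr_k\log N)$. The bounds (13) and (14) do not depend on the choice of potential, and substituting into them gives the claim. ∎

## 6 Illustrative Examples

We now construct sequences showing that the loss in Theorem 2 is unavoidable. Throughout, $v,u_1,u_2,\dots$ are orthonormal.

**Theorem 3 (Lower bounds).** *Let $S$ exceed an absolute constant. For every policy, each of the following holds for some $\Theta$ with $\mathrm{rank}\,\Theta\le d/2$ and $X(\Theta)\lesssim\sqrt S$.*

*(a) If $d\ge S^{6/7}$, the expected cost is $\gtrsim S^{9/14}$.*

*(b) For any $d\ge4$, the expected cost is $\gtrsim\min\{S,S^{3/2}/d\}$.*

**Corollary 1 (Optimal competitive ratio).** $\Gamma\asymp\min\{\sqrt S,\ S^{1/7}+S/d\}$.

Indeed, the upper bound follows from Theorems 1 and 2 together with independent play. For the lower bound, combine Theorem 1 with part (a) if $d\ge S^{6/7}$ and with part (b) otherwise. Bounded $S$ is covered by $\Gamma\ge1$.

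**Features That Return Faintly (proof of (a)).** Let $y=\lfloor(S/3)^{1/14}\rfloor\ge2$. For a set $J\subseteq\{1,\dots,y^8\}$ of size $y^4$, the sequence $\Theta_J$ consists of:

1. the task $v$;
2. one *preview* $v+\varepsilon y^{-1/2}u_i$ for each $i\le y^8$;
3. for each $i\in J$, a *block* of $y^{10}$ copies of $v+\varepsilon y^{-5/2}u_i$;
4. copies of $v$, to reach length $S$.

In the terms of [1], every environment has $r=1$. The total rank is $y^8+1\le y^{12}/2\le d/2$.

An agent with foresight explores only $v$ and the previews in $J$. Represent each preview and each copy of $v$ by the first task. The previews contribute $y^8\cdot y^{-1}$ to $\mathcal L$. Represent each block task exactly, with weight $1-y^{-2}$ on the first task and weight $y^{-2}$ on its preview. The first row of $W$ has norm at most $\sqrt S$, and the $y^4$ other nonzero rows have norm $y^3$. Hence
$$X(\Theta_J)\le\sqrt S+2y^7\lesssim\sqrt S.$$

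Now fix a policy and apply a uniform rotation as in Lemma 1. The expected costs of the previews do not depend on $J$. Choose $J$ to consist of the $y^4$ cheapest previews.

If one of them costs more than $y$, then all previews together cost at least $(y^8-y^4)y\ge y^9/2$. Otherwise, let $B_i$ be the expected cost of block $i$. Only this block and its preview have a component along $u_i$. Summing (5) over the block with $u=u_i$ gives
$$y^{10}\cdot y^{-5}\le64B_i\big(1+y\cdot y^{-1}+B_iy^{-5}\big).$$
This forces $B_i\ge y^5/192$, so the blocks together cost at least $y^9/192$.

In both cases, some rotation of $\Theta_J$ has cost $\gtrsim y^9\gtrsim S^{9/14}$. ∎

**Remark 2.** This proof still applies if the agent knows all change times and is told, when a task arrives, its inner products with itself and all earlier tasks. The loss comes entirely from not knowing which features will return.

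**Many Weak Features (proof of (b)).** Let $k=\min\{\lfloor d/2\rfloor-1,\lfloor\sqrt S/2\rfloor\}$ and $\Delta=N^{-1/4}$. The sequence starts with $v,u_1,\dots,u_k$. The remaining tasks, at least $S/2$ of them, are
$$\theta_t=v+\Delta\sum_{i\le k}\xi_{ti}u_i,\qquad\xi_{ti}\in\{-1,1\}.\tag{15}$$
Representing all tasks exactly by the first $k+1$ gives $X\le\sqrt S+k(1+\Delta\sqrt S)\le2\sqrt S$.

The rest is the standard hypercube argument. Put $\Delta'=\Delta/\sqrt{1+k\Delta^2}\ge\Delta/2$ and
$$L_{ti}=\sum_{j\in\text{task }t}(\langle x_j,u_i\rangle-\Delta'\xi_{ti})^2.$$
By (1), the regret is at least $\frac12\sum_{t,i}L_{ti}$. Fix all signs except $\xi_{ti}$, and let $P_\pm$ be the two laws of the history through task $t$. If $\mathbb E_+L_{ti}\le\sqrt N$, then
$$\mathrm{KL}(P_+\|P_-)=2\Delta^2\,\mathbb E_+\sum_{j\in\text{task }t}\langle x_j,u_i\rangle^2\le4\Delta^2(\sqrt N+N\Delta^2)=8.$$

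Let $G$ be the event that $\langle x_j,u_i\rangle\le0$ in at least half the rounds of task $t$. The Bretagnolle–Huber inequality [17, Theorem 14.2] gives
$$P_+(G)+P_-(G^c)\ge\tfrac12\exp(-\mathrm{KL}(P_+\|P_-))\ge\tfrac12\exp(-8).$$
We have $L_{ti}\ge N\Delta'^2/2$ on $G$ under $P_+$, and on $G^c$ under $P_-$. Thus $\mathbb E_+L_{ti}+\mathbb E_-L_{ti}\gtrsim\sqrt N$ in all cases. Averaging over the signs yields a sequence with cost $\gtrsim Sk/d\gtrsim\min\{S,S^{3/2}/d\}$. ∎

**Ranks Can Overstate the Difficulty.** Take $S$ large and $d\ge S^{6/7}$, and use generic coefficients $\xi_{ti}\in[-1,1]$ in (15). Any $\tau$ tasks then have rank $\min\{\tau,k+1\}$, where $k\asymp\sqrt S$. For every partition into environments, the sum of $\sqrt{\text{rank}\times\text{size}}$ is therefore at least $\sqrt{kS}\asymp S^{3/4}$. Restarting, pooling and regrouping all give rank-based bounds of at least $dS^{3/4}\sqrt N$ in order. Yet $X\le2\sqrt S$, so Ar-RepL has regret $O(dS^{9/14}\sqrt N)$.

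**Concurrent Play.** Suppose instead that the agent chooses one action for every task in each of $N$ rounds, as in [2]. Define $\Gamma_{\rm con}$ as we defined $\Gamma$, with both agents playing concurrently. The following result is proved in Appendix E.

**Proposition 2 (Instance optimality for concurrent tasks).** *If $d\ge S^5$ and $N\ge C_0d^2S^6$, then $\Gamma_{\rm con}\asymp1$.*

For the same parameters, Corollary 1 gives $\Gamma\asymp S^{1/7}$. This turns the contrast drawn in [1] between the two settings into a sharp polynomial separation.

## 7 Concluding Remarks

We have described the regret of an individual task sequence by a convex program and determined how closely an agent without foresight can approach it. The term $S/d$ comes from learning how each task combines known features. The term $S^{1/7}$ comes from deciding how well to learn a feature before knowing whether it will return, and it persists in arbitrarily high dimension.

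Our results concern long tasks on the unit ball. Short tasks, general action sets, the benchmark for sequences of nearly full rank, and the concurrent ratio in moderate dimension remain open.

## Appendix

### A. Proof of Lemma 1

Let $R_s=d\sqrt Nc_s$, and let $\hat\theta$ be $\|\theta_t\|$ times the average action in task $t$. By (1) and convexity,
$$\mathbb E\|Q^\top\hat\theta-\theta_t\|^2\le4R_t/N.\tag{16}$$
Set $\varepsilon\mu_t=P_E\,\mathbb E[Q^\top\hat\theta]$. Jensen's inequality gives $\|\phi_t-\mu_t\|^2\le4c_t$.

Let $b_1,\dots,b_{d'}$ be an orthonormal basis of $E^\perp$, so that $d'\ge d/2$. Fix $u\in E$ and put $\Omega_i=b_iu^\top-ub_i^\top$. This matrix is skew-symmetric, with $\Omega_ib_i=-u$ and $\Omega_i\theta_s=\langle u,\theta_s\rangle b_i$.

By invariance of the uniform measure, $\mathbb E\langle\hat\theta,Qb_i\rangle$ is unchanged if $Q$ is replaced by $Q\exp(\delta\Omega_i)$, both in this expression and in the law of the rewards. We differentiate at $\delta=0$. Given the policy's internal randomness, the actions are bounded functions of past rewards, and the reward density is a product of Gaussian factors. Differentiation under the integral is therefore valid, and it yields
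$$\varepsilon\langle\mu_t,u\rangle=\mathbb E\big[\langle\hat\theta,Qb_i\rangle Z_i\big],\qquad Z_i=\sum_{s\le t}\langle u,\theta_s\rangle\sum_{j\in\text{task }s}\eta_j\langle x_j,Qb_i\rangle.$$

Each $b_i$ is orthogonal to every task. Thus (16) gives $\sum_i\mathbb E\langle\hat\theta,Qb_i\rangle^2\le4R_t/N$. The terms of $Z_i$ are martingale differences given $Q$, so (1) gives
$$\sum_i\mathbb EZ_i^2=\sum_{s\le t}\langle u,\theta_s\rangle^2\,\mathbb E\sum_{j\in\text{task }s}\|P_{E^\perp}Q^\top x_j\|^2\le2\sum_{s\le t}R_s\langle u,\theta_s\rangle^2.$$
Sum the identity over $i$ and apply Cauchy–Schwarz:
$$\frac{d^2}{4}\,\varepsilon^2\langle\mu_t,u\rangle^2\le\frac{8R_t}{N}\sum_{s\le t}R_s\langle u,\theta_s\rangle^2.$$
This is (4). For unit $u$, (5) follows from $\langle\phi_t,u\rangle^2\le2\langle\mu_t,u\rangle^2+8c_t$. ∎

### B. Proof of Lemma 2

We can write $\zeta_i=\kappa G_i+\nu_i$ with all four random variables independent. Here $\nu_i\sim\mathcal N(0,1)$, $G_i$ is distributed as $\sqrt d$ times a coordinate of a uniform unit vector, and
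$$\kappa^2=n\rho/\sqrt N\in[h^2e\rho,\ 2h^2e\rho].$$

For $d\ge3$, the density of $G_i$ is at most $1/\sqrt{2\pi}\le1/2$. Hence $\Pr[|\zeta_i|\le h]\le h/\kappa\le(e\rho)^{-1/2}$, and squaring gives the first claim.

Since $\mathbb EG_i^6\le15$,
$$\Pr[|\zeta_i|>h]\le2\exp(-h^2/8)+15(2\kappa/h)^6\lesssim S^{-2}+(e\rho)^3.$$
This gives the second claim when $\rho=64a$. When $a=1$, that claim is trivial.

The estimate $z$ uses fresh noise, so (2) gives $\mathbb E[\|z-\phi_t\|^2\mid\text{alarm}]\le\sigma+1/e$. The expected new residual is thus at most
$$\rho\Pr[\text{no alarm}]+\sigma+1/e\le\sigma+2/e.$$
It is also at most $\rho$, since $U\subseteq U'$. The final inequality follows by treating $\rho\le64$ and $\rho>64$ separately. ∎

### C. Proof of Lemma 3

Write $P=P_{U^\perp}$. By the matrix determinant lemma, adding $w\phi\phi^\top$ to $A$ multiplies $\det(I+PAP)$ by at most $1+w\|P\phi\|^2$. This proves (a).

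For (b), let $H$ be the compression of $I+A$ to $U^\perp$, so that $\Psi(U,A)=\log\det H$. Let $z\notin U$ and $g=Pz/\|Pz\|$. By Cramer's rule, the compression of $H$ to the complement of $g$ has determinant $(g^\top H^{-1}g)\det H$. Since $H\succeq I$, the potential cannot increase. Moreover,
$$(Pz)^\top H^{-1}Pz=\max_{x\in U^\perp}\big\{2x^\top z-x^\top(I+A)x\big\}\le z^\top(I+A)^{-1}z.$$
Therefore
$$\Psi(U+\mathbb Rz,A)-\Psi(U,A)\le\log\frac{z^\top(I+A)^{-1}z}{\mathrm{dist}^2(z,U)}.\tag{17}$$

Under the hypothesis on $\rho$, an alarm has probability at least $63/64$. Given an alarm, $\mathbb E\|z-\phi_t\|^2\le\rho/32$, so $\|z-\phi_t\|\le\sqrt\rho/4$ with probability at least $1/2$. On that event, the numerator in (17) is at most $(1/8+1/4)^2\rho$ and the denominator is at least $(3/4)^2\rho$. The expected decrease is thus at least $\frac{63}{128}\log4>\frac12$. ∎

### D. Proof of Lemma 4

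Put $\beta_t=\phi_t-\sum_{s\le t}W_{st}\phi_s$. If $|W_{tt}|\ge1/2$, then $v_t\le1\le2w_t$.

Otherwise, use the identity $(1-W_{tt})\phi_t=\beta_t+\sum_{s<t}W_{st}\phi_s$. Let $D=[\,I,\ (\sqrt{w_s}\phi_s)_{s<t}]$, so that $DD^\top=I+A_t$. Since $(Dx)^\top(DD^\top)^{-1}Dx\le\|x\|^2$ for every $x$,
$$v_t\le4\Big(\|\beta_t\|^2+\sum_{s<t:\,w_s>0}W_{st}^2/w_s\Big).$$
Summing over $t$ gives $\sum_tv_t\le2X+4X$. ∎

### E. Proof of Proposition 2

Let $W^*$ minimize $\mathcal L$ over all matrices, with value $X_c$. The bounds (3) hold for $X_c$. For concurrent play, the proof of Lemma 1 holds with the sums taken over all tasks. The proof of Theorem 1 then shows that the benchmark has cost at least $X_c/10$. We give a policy with expected cost $O(X_c)$.

*Sketch.* Let $\Phi=[\phi_1,\dots,\phi_S]$. Draw $T\in\mathbb R^{10S\times d}$ with independent $\mathcal N(0,1/(10S))$ entries. In every task, play each normalized row of $T$ for $\lceil S^3\sqrt N\rceil$ rounds. This costs $O(S^5/d)=O(1)$. The rescaled sample means form a matrix $Z=T\Phi+\Xi$ with $\mathbb E\|\Xi\|_F^2\le S^{-2}$. Gaussian fourth moments and Minkowski's inequality give $\mathbb E\|\Xi\|_F^4\lesssim S^{-4}$.

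*Plan.* Let $\hat W$ minimize $\hat{\mathcal L}(W)=\sum_sw_s+\|Z(I-W)\|_F^2$. Comparison with $W=I$ shows that the row norms of $\hat W$, and those of $W^*$, sum to at most $S$. In particular, $\|I-W\|_F\le2S$ for both matrices.

Let $\alpha$ be the least singular value of $T$ on a fixed $S$-dimensional subspace containing the tasks. Using $\hat{\mathcal L}(\hat W)\le\hat{\mathcal L}(W^*)$,
$$\mathcal L(\hat W)\lesssim(1+\alpha^{-2})\big(\hat{\mathcal L}(\hat W)+S^2\|\Xi\|_F^2\big)\lesssim(1+\alpha^{-2})\big(X_c+\|T\Phi(I-W^*)\|_F^2+S^2\|\Xi\|_F^2\big).$$

A standard Gaussian $S\times(S+p)$ matrix $G$ with $p\ge4$ satisfies
$$\Pr\Big[\|G^\dagger\|\ge\frac{3\sqrt{S+p}}{p+1}\,x\Big]\le x^{-p}\qquad(x\ge1)$$
by [18, Proposition 10.4]. Taking $p=9S$ gives $\mathbb E\alpha^{-4}\lesssim1$. Also $\mathbb E\|T\Phi(I-W^*)\|_F^4\le3X_c^2$. Cauchy–Schwarz now gives $\mathbb E\mathcal L(\hat W)\lesssim X_c$.

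*Execute.* Every task first runs $\mathrm{Est}(\mathbb R^d,1/S)$, at total cost $O(1)$. Then run the policy behind (6) with $\hat W$ and fresh samples, committing only after all tasks have finished exploring.

A task that is waiting plays greedily for its first estimate, with expected regret at most $2dS/\sqrt N$ per round. Waiting lasts at most $2dS\sqrt N$ rounds, so its total cost is at most $4dS^3/\sqrt N=O(1)$. By (6), the remaining expected cost is at most $7\,\mathbb E\mathcal L(\hat W)\lesssim X_c$. ∎
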